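# Can a Displacement Constraint Be Measured Without Measuring the Shape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear localization protocols are built from displacement constraints, which are affine dependences among $d+2$ nodes in $\mathbb R^d$. The usual constructions obtain such a constraint from measurements that already fix the shape of these nodes. This paper asks whether that is necessary when the whole network and arbitrary computation may be used. For generic networks with exact distance measurements, the question is answered in every dimension. The largest number of degrees of freedom that $d+2$ nodes can keep while their displacement constraint is determined is $0$ in 2-D, $1$ in 3-D, and $\binom{d+1}{2}-1$ for $d\ge4$. The 3-D upper bound uses the recent proof of Graver's conjecture by Jackson and Tanigawa. The main tool is that a determined displacement constraint on $d+2$ nodes always comes with one more determined equation, on the squared norms of the positions. It follows that the displacement constraints among $\binom{d+2}{2}$ nodes cannot all be determined unless the shape of these nodes is, and this number is optimal for $d\ge4$. The results also hold for ratio-of-distance measurements on connected graphs, and the upper bounds hold for local relative positions.

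## I. Introduction

Network localization recovers the positions of free nodes from anchor positions and relative measurements. The problem is nonlinear when the nodes share no coordinate frame, but it becomes linear once enough affine dependences among the nodes are known. Barycentric methods obtain these dependences from distances [3]. Fang, Li and Xie [1] call them *displacement constraints* and use them to treat five types of measurement with one protocol.

A displacement constraint holds little information. For five nodes in 3-D it has three parameters, whereas the five nodes have nine parameters up to congruence. Nevertheless, every construction in [1], [2] starts from measurements that fix the five nodes up to similarity. In [4], inferred distances may stand in for measured ones, but all distances among the nodes are still required. It is natural to ask whether some other pattern of measurements, possibly spread over a large network, yields the constraint and leaves the shape undetermined.

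Existing rigidity results do not decide this. Connelly [5] shows that an affine map which preserves the edge lengths of a generic network of minimum degree at least $d$ is a congruence. Related criteria are given in [6], [7]. They all use edges among the nodes on which the map is affine, and in the present question these nodes may span no edge. The theory of globally linked pairs [8], [9] describes determined distances, but not determined affine dependences. Complete bipartite networks [10]–[12] give examples for $d\ge3$, but no bound for general graphs.

Table I lists the answers obtained here.

**Table I. Generic distance-based networks.**

| Dimension | Most degrees of freedom of $d+2$ nodes whose displacement constraint is determined | Fewest nodes for which determined constraints force a determined shape |
|---|---|---|
| $2$ | $0$ | $4$ |
| $3$ | $1$ | between $7$ and $10$ |
| $d\ge4$ | $\binom{d+1}{2}-1$ | $\binom{d+2}{2}$ |

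The paper makes three contributions, all for generic configurations.

1. If the distances determine the displacement constraints $\sum_i\mu_ip_i=0$ on a node set, they also determine the numbers $\sum_i\mu_i\|p_i\|^2$. This gives a version of Connelly's theorem for node subsets that needs no edge inside the subset.
2. In 2-D, a determined displacement constraint on four nodes determines their shape. In 3-D, one on five nodes leaves at most one degree of freedom, and one can remain.
3. For every $d\ge4$, networks are constructed that attain the bounds given by the first contribution.

Section II states the problem, and Section III derives the additional equation. Section IV treats 2-D and 3-D networks, and Section V treats higher dimensions. Section VI covers other measurements. Sections VII and VIII contain an example and the conclusions.

## II. Preliminaries

### A. Notations

A network $(\mathcal G,p)$ in $\mathbb R^d$, $d\ge2$, consists of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and positions $p_i\in\mathbb R^d$. It is *generic* if the coordinates of $p$ are algebraically independent over $\mathbb Q$. Write $e_{ij}=p_j-p_i$ and $\bar p_i=(p_i,1)\in\mathbb R^{d+1}$, and let $p_S$ be the restriction of $p$ to $S\subseteq\mathcal V$. Put $N_d=\binom{d+2}{2}$.

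A velocity $u_i$ of node $i$ is identified with the linear form $f_i$ on $\mathbb R^{d+1}$ given by $f_i(\bar x)=u_i^T(x-p_i)$. Velocities thus correspond to the forms with $f_i(\bar p_i)=0$. The *strain* of a pair of nodes is
$$\gamma_{ij}=f_i(\bar p_j)+f_j(\bar p_i)=-e_{ij}^T(u_j-u_i).$$
An *infinitesimal motion* is a choice of velocities with zero strain on every edge. These equations are the rows of the distance rigidity matrix. The *trivial* motions are $f_i=\Sigma(\bar p_i,\cdot)$, where $\Sigma$ is a skew-symmetric bilinear form. On a generic point set, velocities with the same strains on all pairs differ by a trivial motion.

The symmetric bilinear forms on $\mathbb R^{d+1}$ form a space of dimension $N_d$. For such a form, write $\Phi_{ij}=\Phi(\bar p_i,\bar p_j)$.

### B. Measurable Displacement Constraints

Until Section VI, the measurements are distances. A configuration $q$ is *consistent* if $\|q_i-q_j\|=\|p_i-p_j\|$ for all $(i,j)\in\mathcal E$.

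Throughout, $S\subseteq\mathcal V$ and $|S|\ge d+2$. A *displacement constraint* on $S$ is a vector $\mu\in\mathbb R^S$ with
$$\sum_{i\in S}\mu_i=0,\qquad \sum_{i\in S}\mu_ip_i=0. \tag{1}$$
For five nodes in $\mathbb R^3$, this is the constraint $\sum_{j\ne i}\mu_je_{ij}=0$ of [1].

**Definition 1 (Measurability).** The set $S$ is *displacement-measurable* if every consistent $q$ satisfies $\sum_i\mu_iq_i=0$ for every $\mu$ in (1). Equivalently, $q_S$ is an affine image of $p_S$. The set $S$ is *shape-measurable* if $q_S$ is congruent to $p_S$ for every consistent $q$.

**Definition 2 (Degrees of Freedom).** The number $\operatorname{dof}(S)$ is the dimension of the space of strain vectors $(\gamma_{ij})_{i,j\in S}$ of the infinitesimal motions of $(\mathcal G,p)$.

For generic $p$, $\operatorname{dof}(S)$ is the least number of further distances inside $S$ that fix the shape of $S$ locally.

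**Problem 1.** Let $S$ be displacement-measurable in a generic network. How large can $\operatorname{dof}(S)$ be, and when must $S$ be shape-measurable?

### C. Known Results

The following facts hold for generic $p$.

**(P1)** If a set defined by a first-order formula over $\mathbb R$ with rational coefficients contains $p$, it contains a neighborhood of $p$. Indeed, by the Tarski–Seidenberg theorem the set is described by the signs of finitely many nonzero rational polynomials, and none of them vanishes at $p$.

**(P2)** The rigidity matrix has its maximal rank near $p$. The consistent configurations near $p$ form a manifold, and its tangent vectors are the infinitesimal motions [15]. Hence $S$ is not shape-measurable if $\operatorname{dof}(S)>0$.

**(P3)** If $q$ is consistent, there is a diffeomorphism from a neighborhood of $q$ onto a neighborhood of $p$ that takes $q$ to $p$ and preserves all edge lengths [5].

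**(P4)** If $n\ge d+2$ and all consistent configurations are congruent to $p$, then $|\mathcal E|>dn-\binom{d+1}{2}$ [16].

**(P5)** Let a space of symmetric forms be defined by linear equations whose coefficients are rational polynomials in the positions of some nodes. If its dimension is at least $k$, then the functionals $\Phi\mapsto\Phi_{ii}$ at $k$ other nodes are independent on it. This follows by induction, because a nonzero form defined over the field of the earlier positions does not vanish at the next node.

The last fact is used only in Theorem 4. Call a pair of nodes *implied* if its row lies in the row space of the rigidity matrix.

**(P6)** Let $d=3$. If an edge has a nonzero coefficient in some linear dependence among the rows, then its two ends belong to a set of five nodes all of whose pairs are implied.

Clinch, Jackson and Tanigawa [14] proved that the generic $C_2^1$-cofactor matroid is the unique maximal abstract 3-rigidity matroid, and that its cyclic flats are unions of copies of $K_5$. Jackson and Tanigawa [13] proved that the generic 3-D rigidity matroid is this same maximal matroid. Fact (P6) follows by taking the closure of a circuit through the edge.

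## III. The Lifted Displacement Constraint

### A. Pairs of Configurations

Two configurations $x,y$ are combined into one configuration $z_i=(x_i,y_i)\in\mathbb R^{2d}$. Equip $\mathbb R^{2d}$ with the nondegenerate form
$$\langle (x,y),(x',y')\rangle=x^Tx'-y^Ty',$$
and call $v$ *null* if $\langle v,v\rangle=0$. The pairs with equal edge lengths form the set
$$Z_{\mathcal G}=\{z:\ z_i-z_j\text{ is null for all }(i,j)\in\mathcal E\}.$$
Related descriptions of such pairs appear in [17], [18].

**Definition 3 (Flat Pair).** A point $z\in Z_{\mathcal G}$ is *$S$-flat* if, for all $z'\in Z_{\mathcal G}$ in some neighborhood of $z$, the points $z'_i$, $i\in S$, lie in a $d$-dimensional affine subspace.

The $S$-flat points form an open subset of $Z_{\mathcal G}$.

**Lemma 1.** Let $p$ be generic and $q$ consistent.

(a) If every consistent configuration near $q$ is an affine image of $p$ on $S$, then $(p,q)$ is $S$-flat.

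(b) If the edges of a spanning subgraph $\mathcal G_0$ give a basis of the row space of the rigidity matrix, then $Z_{\mathcal G}$ and $Z_{\mathcal G_0}$ coincide near $(p,q)$.

*Proof.* (a) Choose an open ball $O\ni q$, with rational center and radius, in which the hypothesis holds. Consider the following statement about $x$: for every $y\in O$ with $(x,y)\in Z_{\mathcal G}$, the rows $(1,x_i,y_i)$, $i\in S$, have rank at most $d+1$. It holds at $p$, and hence near $p$ by (P1).

(b) By the constant rank theorem, near $p$ the squared edge lengths of $\mathcal G$ are a function of those of $\mathcal G_0$. By (P3), the same function serves near $q$. ∎

**Lemma 2.** Let $z=(x,y)$ be $S$-flat, and let $x_S$ affinely span $\mathbb R^d$. Then $\sum_{i\in S}\mu_i\langle z_i,z_i\rangle=0$ for every affine dependence $\mu$ of $x_S$.

*Proof.* Put $\hat z_i=(1,z_i,\langle z_i,z_i\rangle)\in\mathbb R^{2d+2}$, and let $U$ be the span of the $\hat z_i$, $i\in S$. The vectors $(1,z_i)$ have rank $d+1$, so they have the same dependences as the vectors $(1,x_i)$. If the claim fails, then $\dim U=d+2$.

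For $c\in\mathbb R^{2d}$, consider the classical special conformal transformation
$$T_c(v)=\frac{v+\langle v,v\rangle c}{\sigma_c(v)},\qquad \sigma_c(v)=1+2\langle c,v\rangle+\langle c,c\rangle\langle v,v\rangle .$$
Expanding gives
$$\langle T_cv-T_cw,\,T_cv-T_cw\rangle=\frac{\langle v-w,v-w\rangle}{\sigma_c(v)\sigma_c(w)}.$$
Hence, for small $c$, applying $T_c$ to every node gives a point of $Z_{\mathcal G}$ near $z$.

The vector $(1,T_cz_i)$ is a nonzero multiple of $L_c\hat z_i$, where $L_c$ is the linear map
$$L_c(s,v,\rho)=\big(s+2\langle c,v\rangle+\langle c,c\rangle\rho,\ v+\rho c\big).$$
Flatness gives $\dim L_cU\le d+1$. Therefore $U$ contains the kernel of $L_c$, which is the line spanned by $(\langle c,c\rangle,-c,1)$. As $c$ ranges over a neighborhood of $0$, these vectors span $\mathbb R^{2d+2}$, because their coordinates are linearly independent polynomials in $c$. This contradicts $\dim U=d+2$. ∎

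**Theorem 1 (Lifted Displacement Constraint).** Let $S$ be displacement-measurable in a generic network. Then every consistent $q$ and every displacement constraint $\mu$ on $S$ satisfy
$$\sum_{i\in S}\mu_i\|q_i\|^2=\sum_{i\in S}\mu_i\|p_i\|^2. \tag{2}$$

*Proof.* Apply Lemma 1(a) and Lemma 2 to $z=(p,q)$. ∎

**Remark 1.** The closest earlier argument is that of Connelly, Gortler and Theran [7]. They use a quadratic perturbation to show that a neighborhood affinely rigid network with a nontrivial affine flex lies on a quadric. There, one affine map acts on the whole network. Here $q$ need not be an affine image of $p$ outside $S$, and the perturbation $T_c$ moves both configurations.

### B. Consequences of the Lifted Constraint

**Lemma 3.** Let $S$ be displacement-measurable in a generic network. Every infinitesimal motion satisfies $\sum_i\mu_if_i=0$ for every $\mu$ in (1). After a trivial motion is subtracted, there is a symmetric form $\Phi$ with
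$$f_s=\Phi(\bar p_s,\cdot),\qquad \Phi_{ss}=0\qquad(s\in S). \tag{3}$$
The forms $\Phi$ that occur make up a space of dimension $\operatorname{dof}(S)$.

*Proof.* By (P2), the motion is tangent to a curve of consistent configurations. Differentiating $\sum\mu_iq_i=0$ and (2) along this curve gives $\sum\mu_iu_i=0$ and $\sum\mu_iu_i^Tp_i=0$. Together these say that $\sum\mu_if_i=0$.

Thus $\bar p_s\mapsto f_s$ extends to a linear map, which defines a bilinear form. Subtracting its skew-symmetric part gives (3). The strains on $S$ are $2\Phi_{ss'}$, and they determine $\Phi$ because the $\bar p_s$ span $\mathbb R^{d+1}$. ∎

**Theorem 2 (Size Condition for Shape Measurability).** Let $S$ be displacement-measurable in a generic network in $\mathbb R^d$. If $|S|\ge N_d$, then $S$ is shape-measurable. Otherwise, $\operatorname{dof}(S)\le N_d-|S|$.

*Proof.* Let $q$ be consistent, and write $q_s=Ap_s+b$ on $S$. By (2), the polynomial $\|Ax+b\|^2-\|x\|^2$ agrees with an affine function at the points $p_s$. No nonzero polynomial of degree at most two vanishes at $N_d$ generic points. Hence $A^TA=I_d$ when $|S|\ge N_d$. The second claim follows from Lemma 3 and (P5). ∎

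## IV. Displacement Constraints in 2-D and 3-D Networks

### A. 2-D Networks

**Theorem 3 (Measurability in 2-D).** In a generic network in $\mathbb R^2$, every displacement-measurable set is shape-measurable.

*Proof.* It suffices to treat $|S|=4$. By Lemma 1(a), it is enough to prove the following claim: if $p$ is generic and $z=(p,q)$ is $S$-flat, then $z_i-z_j$ is null for all $i,j\in S$.

The argument is a Henneberg-type reduction. Take a counterexample with the fewest nodes and, subject to that, the fewest edges. By Lemma 1(b), the rows of its rigidity matrix are independent, so $|\mathcal E|\le2n-3$.

For a node $v$, consider the null vectors $z_j-z_v$, where $j$ ranges over the neighbors of $v$. Any two are independent, since $p$ is generic. Up to a constant factor, the derivatives of the edge equations at $v$ with respect to $z_v$ are the forms $\langle z_j-z_v,\cdot\rangle$.

*Step 1: every $v\notin S$ has degree at least four.* Suppose its degree is at most three.

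Case (i): the vectors $z_j-z_v$ are independent. By the implicit function theorem, each point of $Z_{\mathcal G-v}$ near the restriction of $z$ extends to a point of $Z_{\mathcal G}$ near $z$. The restriction is therefore $S$-flat for $\mathcal G-v$, and it is a smaller counterexample.

Case (ii): the vectors are dependent. Then there are three of them, and they span a plane. A quadratic form on a plane with three distinct null directions is zero. Hence the differences between the three neighbors are null. The neighbors are not collinear, so $z_v=\sum_j\lambda_jz_j$ with $\sum_j\lambda_j=1$.

Let $\mathcal G'$ be $\mathcal G-v$ with all three edges between these neighbors added. The restriction of $z$ lies in $Z_{\mathcal G'}$. For any $z'\in Z_{\mathcal G'}$, the form vanishes on the span of the differences of the three neighbors, by polarization. Setting $z'_v=\sum_j\lambda_jz'_j$ thus extends $z'$ continuously to a point of $Z_{\mathcal G}$. Again the restriction is a smaller counterexample.

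*Step 2: every $v\in S$ has degree at least three.* Otherwise, with all other nodes fixed, $z_v$ can move on a manifold of dimension at least two while $z$ stays in $Z_{\mathcal G}$. Let $\Pi$ be the affine plane through the other three points of $z_S$. By flatness, this manifold lies in $\Pi$ near $z_v$, so it contains an open subset of $\Pi$.

The moved configurations are also $S$-flat. By Lemma 2, the function $\zeta\mapsto\langle\zeta,\zeta\rangle$ agrees on that open subset with the affine function that interpolates it at the three fixed points. Its quadratic part on $\Pi$ is therefore zero. All differences in $z_S$ are then null, contrary to assumption.

The two steps give $4(n-4)+12\le2|\mathcal E|\le4n-6$, which is impossible. ∎

### B. Complete Bipartite Networks

The next two lemmas are essentially classical. The first is the calculation behind metric unfolding [12], and the second uses the quadric motions of [10], [11].

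**Lemma 4.** Let $p_S$ affinely span $\mathbb R^d$, and let $t_0,\dots,t_d$ be affinely independent. Suppose there are points $t'_k$ and constants $\kappa_k$ with
$$\|q_s-t'_k\|^2=\|p_s-t_k\|^2+\kappa_k\qquad(s\in S,\ 0\le k\le d). \tag{4}$$
Then $q_S$ is an affine image of $p_S$, and (2) holds.

*Proof.* Subtracting the equation for $k=0$ from the others gives $T'q_s=Tp_s+b$. Here $T$ and $T'$ have rows $(t_k-t_0)^T$ and $(t'_k-t'_0)^T$, and $b$ does not depend on $s$. The right-hand sides affinely span $\mathbb R^d$, so $T'$ is invertible. This proves the first claim. Multiplying (4) for $k=0$ by $\mu_s$ and summing gives (2). ∎

**Lemma 5.** Let $d+2\le k\le\binom{d+1}{2}$. In a generic network with graph $K_{d+1,k}$, the side $S$ with $k$ nodes is displacement-measurable but not shape-measurable. Moreover, $\operatorname{dof}(S)\ge\binom{d+1}{2}-k$.

*Proof.* Let $C$ be the other side. Lemma 4, applied with the points of $C$, shows that $S$ is displacement-measurable. If $S$ were shape-measurable, trilateration of $C$ would make all consistent configurations congruent. This contradicts (P4), since $(d+1)k\le d(d+1+k)-\binom{d+1}{2}$.

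By (P5), the symmetric forms with $\Phi_{ii}=0$ at all nodes make up a space of dimension $\binom{d+1}{2}-k$. Each gives the motion $f_s=\Phi(\bar p_s,\cdot)$ on $S$ and $f_c=-\Phi(\bar p_c,\cdot)$ on $C$. ∎

**Remark 2.** General position cannot replace genericity in Theorem 2. Let $A$ be diagonal with entries greater than one. Place any number of nodes $s$ on the ellipsoid $x^T(A^2-I_d)x=1$, and $d+1$ nodes $c$ on $x^T(I_d-A^{-2})x=1$, all in general position. Join the two sets completely. As in Ivory's theorem, $q_s=Ap_s$, $q_c=A^{-1}p_c$ is consistent. The first set is thus not shape-measurable, although it is displacement-measurable by Lemma 4.

### C. 3-D Networks

For five nodes in 3-D, Theorem 2 allows five degrees of freedom. The true maximum is one.

**Theorem 4 (Measurability in 3-D).** In a generic network in $\mathbb R^3$, every displacement-measurable set $S$ has $\operatorname{dof}(S)\le1$. Equality holds for the five-node side of $K_{4,5}$.

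*Proof.* By Lemma 5, only the upper bound needs proof. Suppose $\operatorname{dof}(S)\ge2$. Choose five nodes $S_0\subseteq S$, with displacement constraint $\mu\ne0$. All five coefficients are nonzero. Form $\mathcal G^+$ by joining a new node $w$ to $S_0$, and choose $p_w$ so that the enlarged configuration is generic.

For every infinitesimal motion of $\mathcal G$ and every velocity of $w$, Lemma 3 gives
$$\sum_{s\in S_0}\mu_s\gamma_{ws}=f_w\Big(\sum_s\mu_s\bar p_s\Big)+\Big(\sum_s\mu_sf_s\Big)(\bar p_w)=0.$$
This combination of the five new rows therefore lies in the span of the old rows. By (P6), each $s\in S_0$ belongs to a four-node set $Y_s\subseteq\mathcal V$ such that all pairs in $Y_s\cup\{w\}$ are implied in $\mathcal G^+$.

The forms in Lemma 3 make up a space of dimension at least two. Hence some motion of $\mathcal G$ satisfies (3) with $\Phi\ne0$ and $\Phi_{ww}=0$. Fix this motion, and let $\mathcal Q=\{y\in\mathbb R^3:\Phi(\bar y,\bar y)=0\}$. If $w$ is placed at any $y\in\mathcal Q$, then $f_w=-\Phi(\bar y,\cdot)$ extends the motion to $\mathcal G^+$.

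For $y$ near $p_w$, the rigidity matrix of $\mathcal G^+$ keeps its generic rank, and adding the implied pairs cannot raise the rank above that value. So the strains vanish on all pairs in $Y_s\cup\{w\}$. In particular, $f_i=\Sigma_s(\bar p_i,\cdot)$ on $Y_s$, for a skew-symmetric form $\Sigma_s$ that does not depend on $y$. The vectors $\bar p_i$, $i\in Y_s$, are a basis of $\mathbb R^4$, so the equations $\gamma_{wi}=0$ give
$$\Sigma_s(\cdot,\bar y)=\Phi(\cdot,\bar y)\qquad\text{for all }y\in\mathcal Q\text{ near }p_w. \tag{5}$$

Every neighborhood of $p_w$ contains three non-collinear points of $\mathcal Q$. Indeed, either $\mathcal Q$ is a smooth surface at $p_w$, or $\Phi(\bar p_w,\cdot)=0$ and $\mathcal Q$ contains the lines from $p_w$ to all the $p_s$. A skew-symmetric form on $\mathbb R^4$ with three independent vectors in its kernel is zero. By (5), all five forms $\Sigma_s$ are therefore equal to one form $\Sigma$.

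Since $s\in Y_s$, we get $\Phi(\bar p_s,\cdot)=f_s=\Sigma(\bar p_s,\cdot)$ for all $s\in S_0$. Thus $\Phi=\Sigma$ is both symmetric and skew-symmetric, which contradicts $\Phi\ne0$. ∎

**Remark 3.** In 3-D, ten displacement-measurable nodes are shape-measurable by Theorem 2. Six need not be, by Lemma 5 applied to $K_{4,6}$. For seven, eight and nine nodes, this paper proves $\operatorname{dof}(S)\le1$ but does not decide shape measurability.

## V. Networks in Higher Dimensions

In Lemma 5, each node of $C$ acts as a beacon and removes one degree of freedom, because it must lie on the quadric of $\Phi$. For $d\ge4$ this loss can be avoided with beacons that are not nodes.

### A. A Module With a Hidden Point

Let $a,b$ be two nodes and $X$ a set of other nodes. The *module* $M(a,b;X)$ adds a set $H$ of $d$ new nodes and a set $C$ of $d+1$ new nodes. It joins $C$ completely to $H\cup\{a,b\}$, and $X$ completely to $H$.

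In a generic configuration, the line through $p_a$ and $p_b$ meets the hyperplane through $p_H$ in one point $\alpha p_a+\beta p_b$. Here $\alpha+\beta=1$ and $\alpha\beta\ne0$. Call $\alpha,\beta$ the *weights* of the module. For a second configuration $q$, put $\Delta_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2$.

**Lemma 6.** Let $d\ge4$, and let the module be generic.

(a) Every consistent $q$ satisfies $\alpha\Delta_{xa}+\beta\Delta_{xb}=0$ for $x\in X$.

(b) If $|X|=2$, then any velocities on $X\cup\{a,b\}$ that satisfy
$$\alpha\gamma_{xa}+\beta\gamma_{xb}=0\qquad(x\in X) \tag{6}$$
extend to an infinitesimal motion of the module.

(c) If $|X|=3$, then any velocities of $a,b$ extend to an infinitesimal motion of the module that satisfies (6) and has arbitrarily prescribed strains $\gamma_{xa}$, $x\in X$.

The proof is in the Appendix.

### B. Networks Attaining the Bounds

**Theorem 5 (Optimality for $d\ge4$).** Let $d\ge4$ and $d+2\le k<N_d$. There is a connected graph with a set $S$ of $k$ nodes such that, in every generic configuration, $S$ is displacement-measurable and $\operatorname{dof}(S)=N_d-k$. In particular, $S$ is not shape-measurable.

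*Proof.* A *virtual beacon* on a set $T$ of $d+2$ nodes is built as follows. Split $T=T_1\cup T_2$ with $|T_1|=3$ and $|T_2|=d-1$.

1. Add nodes $a,b$ and join both to all of $T_2$.
2. Add a node $s'$ for each $s\in T_1$. Add the module $M(a,b;\{s':s\in T_1\})$, with weights $\alpha,\beta$.
3. For each $s\in T_1$, add the module $M(s,s';\{a,b\})$, with weights $\alpha_s,\beta_s$.

Start from $k$ isolated nodes $S$. Attach $d+1$ virtual beacons to every subset $T\subseteq S$ of size $d+2$, using new nodes each time. The resulting graph is connected.

*Measurability.* Let $q$ be consistent, and consider one virtual beacon. For $s\in T_1$, Lemma 6(a) gives
$$\alpha_s(\alpha\Delta_{sa}+\beta\Delta_{sb})=-\beta_s(\alpha\Delta_{s'a}+\beta\Delta_{s'b})=0 .$$
For $s\in T_2$ we have $\Delta_{sa}=\Delta_{sb}=0$. Hence $\alpha\Delta_{sa}+\beta\Delta_{sb}=0$ on all of $T$.

Put $t=\alpha p_a+\beta p_b$ and $t'=\alpha q_a+\beta q_b$. We have
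$$\alpha\|x-p_a\|^2+\beta\|x-p_b\|^2=\|x-t\|^2+\alpha\beta\|p_a-p_b\|^2,$$
and likewise for $q$. So $\|q_s-t'\|^2-\|p_s-t\|^2$ is constant on $T$.

Each point $t$ is a rational function of the positions of the new nodes of its own beacon, and it can take any value. By genericity, the $d+1$ points $t$ belonging to $T$ are affinely independent. Lemma 4 shows that $T$ is displacement-measurable. The constraints on these subsets span all constraints on $S$, so $S$ is displacement-measurable.

*Degrees of freedom.* Let $\Phi$ be any symmetric form with $\Phi_{ss}=0$ on $S$, and set $f_s=\Phi(\bar p_s,\cdot)$. We extend these velocities over one virtual beacon.

The vectors $\bar p_i$, $i\in T_2\cup\{a,b\}$, are a basis of $\mathbb R^{d+1}$. Let $\ell$ be the linear form that vanishes on $T_2$ and satisfies $\beta\ell(\bar p_a)=\Phi_{aa}$ and $\alpha\ell(\bar p_b)=-\Phi_{bb}$. Then
$$f_a=-\Phi(\bar p_a,\cdot)+\beta\ell,\qquad f_b=-\Phi(\bar p_b,\cdot)-\alpha\ell$$
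are velocities of $a$ and $b$. For $s\in T$ they give
$$\gamma_{sa}=\beta\ell(\bar p_s),\qquad \gamma_{sb}=-\alpha\ell(\bar p_s). \tag{7}$$
In particular, the edges of step 1 have zero strain.

By Lemma 6(c), extend $f_a,f_b$ over the module of step 2 so that $\alpha_s\gamma_{sa}+\beta_s\gamma_{s'a}=0$ for each $s\in T_1$. Multiplying by $-\alpha/\beta$ and using (6) and (7) gives $\alpha_s\gamma_{sb}+\beta_s\gamma_{s'b}=0$. These two equations are the hypothesis of Lemma 6(b) for $M(s,s';\{a,b\})$. The motion therefore extends over the three modules of step 3, whose new nodes are disjoint.

Different virtual beacons share only nodes of $S$, so every such $\Phi$ occurs in Lemma 3. By (P5), $\operatorname{dof}(S)=N_d-k$. ∎

**Remark 4.** For $k=d+2$, the set $S$ has $N_d-1$ parameters up to congruence, and the network fixes exactly $d+1$ of them. They are the $d$ parameters of the displacement constraint and the number in (2). In this sense Theorem 1 accounts for all the information that a displacement constraint must bring with it when $d\ge4$.

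## VI. Application to Other Local Measurements

For another measurement type, call $q$ consistent if it gives the same measurements as $p$ for some choice of positively oriented local frames. Each node measures all its incident edges. Shape is understood up to similarity when the measurements carry no scale.

**Theorem 6 (Other Measurement Types).** Let $p$ be generic.

(a) For ratio-of-distance measurements on a connected graph, Theorems 1–5 hold after each consistent configuration is rescaled to match one edge length of $p$.

(b) For local relative positions, Theorems 1–3 and the upper bound of Theorem 4 hold. Here $\operatorname{dof}(S)$ is computed in the graph $\mathcal G^2$, which joins nodes at graph distance at most two.

(c) For local relative bearings on a connected graph in $\mathbb R^2$, with collocated nodes excluded, every displacement-measurable set is shape-measurable.

*Proof.* (a) By connectivity, the measurements fix all edge lengths up to one common factor.

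(b) Every consistent $q$ is distance-consistent for $\mathcal G^2$. Conversely, let $q'$ be distance-consistent for $\mathcal G^2$ and close to $q$. On each closed neighborhood, $q'$ is congruent to $p$. If the neighborhood spans $\mathbb R^d$, the congruence preserves orientation by continuity. Otherwise it can be chosen to do so. Thus $q'$ is consistent.

The consistent configurations therefore form a relatively open subset of the distance-consistent ones for $\mathcal G^2$, and this subset contains $p$. The proofs of the cited statements use measurability only near the configuration under consideration, so they apply unchanged.

(c) Let $J$ be the rotation by $\pi/2$. If $u$ is an infinitesimal motion, then $p_i+\varepsilon Ju_i$ has the same bearings as $p$ for small $\varepsilon$. Hence $\sum\mu_iu_i=0$ for every $\mu$ in (1). By (P1), the corresponding statement holds at all configurations near $p$.

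The barycentric coordinates within $S$ thus have zero derivative along the manifold in (P2), so they are constant on it near $p$. The proof of Theorem 3 shows that the distances in $S$ are also constant there. Every infinitesimal motion is therefore trivial on $S$.

Now let $q$ be consistent. The planar rotations at the two ends of an edge agree, so after one global rotation all edges of $q$ are parallel to those of $p$. Then $(Jq_i)$ is an infinitesimal motion, and so $q_s=\theta p_s+b$ on $S$. Since nodes are not collocated, $\theta\ne0$. ∎

## VII. Numerical Example

The following exact example illustrates Lemma 4, which does not need genericity. Take five nodes at
$$(1,0,0),\quad(1,1,0),\quad(1,0,1),\quad(-1,0,0),\quad(-1,2,1).$$
Join each to four beacons at $(2,1,0)$, $(2,0,1)$, $(-2,0,0)$ and $(-2,1,1)$. With one row per beacon, the squared distances are
$$W=\begin{bmatrix}2&1&3&10&11\\2&3&1&10&13\\9&10&10&1&6\\11&10&10&3&2\end{bmatrix}.$$
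Up to scale, $\mu=(-2-1,\,2,\,1,\,1,\,-1)^T=(-3,2,1,1,-1)^T$ is the only nonzero vector with zero sum for which $W\mu$ has equal entries. It is the displacement constraint, and the common entry $-2$ is the number in (2).

Now double the first coordinate of the five nodes and halve that of the beacons. The matrix $W$, the constraint $\mu$ and the number $-2$ are unchanged. The distance between the first and fourth nodes, however, grows from $2$ to $4$.

## VIII. Conclusion

For generic distance-based networks, this paper determined how many degrees of freedom $d+2$ nodes can keep once their displacement constraint is known. They keep none in 2-D and at most one in 3-D. From dimension four on, they can keep all those allowed by the constraint and its lifted equation.

Two questions remain. The first is whether seven displacement-measurable nodes in 3-D are always shape-measurable, where ten are proved to suffice. The second is the corresponding problem for angle measurements and for 3-D local bearings.

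## Appendix: Proof of Lemma 6

(a) The point $\alpha p_a+\beta p_b$ is an affine combination of $p_H$. This gives a displacement constraint $\nu$ on $H\cup\{a,b\}$ with $\nu_a=\alpha$ and $\nu_b=\beta$. Apply Lemma 4 to this set with the points of $C$. For $x\in X$,
$$\sum_i\nu_i\|q_x-q_i\|^2=\sum_i\nu_i\|q_i\|^2=\sum_i\nu_i\|p_i\|^2=\sum_i\nu_i\|p_x-p_i\|^2 .$$
Since $\Delta_{xi}=0$ for $i\in H$, the claim follows.

(b), (c) Let $h$ be a nonzero linear form that vanishes on $\bar p_i$ for $i\in H$, and write $h_i=h(\bar p_i)$. Then $h_i\ne0$ outside $H$, and $\alpha h_a+\beta h_b=0$.

Let $\Psi$ be a symmetric form with $\Psi_{ii}=0$ on $H\cup C\cup\{a,b\}$. Define
$$f_i=\begin{cases}\Psi(\bar p_i,\cdot),& i\in H\cup\{a,b\},\\ -\Psi(\bar p_i,\cdot),& i\in C,\\ -\Psi(\bar p_i,\cdot)+(\Psi_{ii}/h_i)\,h,& i\in X.\end{cases}$$
Each $f_i$ vanishes at $\bar p_i$, and every edge of the module has zero strain. For distinct $x,x'\in X$,
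$$\gamma_{ab}=2\Psi_{ab},\qquad \gamma_{xa}=\frac{h_a}{h_x}\Psi_{xx},\qquad \gamma_{xb}=\frac{h_b}{h_x}\Psi_{xx},$$
$$\gamma_{xx'}=-2\Psi_{xx'}+\frac{h_{x'}}{h_x}\Psi_{xx}+\frac{h_x}{h_{x'}}\Psi_{x'x'} .$$
In particular, (6) holds.

Consider six linear functionals on the space of all symmetric forms. Three are $\Psi_{aa}$, $\Psi_{bb}$ and $\Psi_{ab}$. In case (b), the other three are $\Psi_{xx}$, $\Psi_{x'x'}$ and $\Psi_{xx'}$. In case (c), they are $\Psi_{xx}$ for $x\in X$. The six are independent, because the at most five vectors $\bar p_i$ involved are independent in $\mathbb R^{d+1}$.

Their common kernel has dimension $N_d-6$, which is at least $2d+1$ since $d\ge4$. By (P5), the $2d+1$ functionals $\Psi_{ii}$, $i\in H\cup C$, are independent on this kernel. Hence $\Psi$ can be chosen with $\Psi_{ii}=0$ on $H\cup C\cup\{a,b\}$ and with arbitrary values of the other four functionals.

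In case (b), this realizes every strain vector on $X\cup\{a,b\}$ that satisfies (6). In case (c), it realizes all values of $\gamma_{ab}$ and of $\gamma_{xa}$, $x\in X$. Adding a trivial motion then matches the given velocities. ∎
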